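# The sample complexity of testing interaction order in intractable graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A goodness-of-fit test for an intractable model must account for the model's unknown parameters. When their number is fixed, estimation changes the null distribution of a Stein statistic but not its detection rate. We determine what happens in discrete graphical models when the parameters outnumber the observations. For variables with $K$ levels and bounded potentials, the null hypothesis allows interactions of order at most $r$, and the alternative has an interaction of order $r+1$ of fixed size. A point null can be tested with order $K^{(r+1)/2}$ observations, whereas fitting the null takes order $K^r$. We prove that the composite problem has sample complexity of order $K^{r-1/2}$ for every $r\ge2$, up to a logarithm of the number of variables. For $r\ge3$, unknown parameters therefore carry an unavoidable polynomial cost, yet testing remains polynomially cheaper than fitting. The rate is attained by a kernel Stein test that needs no global normalizing constant, no model samples and no consistent estimate of the potentials. The lower bound constructs null and alternative priors whose sample laws coincide exactly until a homological obstruction appears in the data.

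**Keywords:** Composite null, Graphical model, Kernel Stein discrepancy, Log-linear model, Minimax testing.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent draws from an unknown law $p$ on $[K]^d$. A graphical model of order $r$ writes $\log p$ as a sum of potentials, each involving at most $r$ variables. Its normalizing constant is a sum of $K^d$ terms and is usually unavailable. Writing $\mathcal P_r$ for such a model, we ask whether order $r$ is adequate:

$$H_0:\ p\in\mathcal P_r\qquad\text{versus}\qquad H_1:\ p\in\mathcal P_{r+1}\text{ has an interaction of order }r+1\text{ and size at least }\varepsilon. \tag{1}$$

For $d=r+1$, this is the classical hypothesis of no highest-order interaction in a contingency table, which goes back to Bartlett (1935).

Huang and Niu (2025) test composite intractable nulls through the kernelized Stein discrepancy (KSD), with one model fit and no model sampling. Their theory fixes the number of parameters. Their application, however, fits interaction models with up to 190 parameters to 240 observations, and they caution that this flexibility may reduce power. They propose discrete graphical models as a next target, and ask how high-dimensional estimation error affects goodness-of-fit testing. We answer that question for problem (1).

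### 1.1 Two natural guesses

**Testing is as easy as under a point null.** In fixed dimension, an influence adjustment accounts for estimation and preserves the detection rate. If an analogous adjustment always existed, order $K^{(r+1)/2}$ observations would suffice for (1), as they do when the null law is known.

**Testing is as hard as fitting.** Each potential has about $K^r$ free entries. When $n\ll K^r$, almost all entries of the sufficient statistic are zero, and neither a plug-in statistic nor a parametric bootstrap has a consistent fit to use. This suggests order $K^r$.

Both guesses are wrong for every $r\ge3$.

### 1.2 Our contributions

1. **A lower bound for all tests:** With $o(K^{r-1/2})$ observations, no test improves on random guessing in the worst case (Theorem 2). For $r\ge3$, no influence correction or bootstrap can therefore restore the point-null rate. This is our main result.
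2. **A matching Stein test:** Order $K^{r-1/2}\log d$ observations suffice on every graph of bounded degree, without any mixing condition (Theorem 1).
3. **A polynomial-time version:** The optimal test solves a large convex program. A relaxation runs in polynomial time and still uses polynomially fewer observations than there are parameters (Proposition 2).

For fixed $d$ and $\varepsilon$, the sample sizes compare as follows.

| Null order | Testing a point null | Testing the composite null | Fitting the null |
|---|---|---|---|
| $3$ | $K^2$ | $K^{5/2}$ | $K^3$ |
| $4$ | $K^{5/2}$ | $K^{7/2}$ | $K^4$ |
| $r$ | $K^{(r+1)/2}$ | $K^{r-1/2}$ | $K^r$ |

### 1.3 Related work

**Stein goodness-of-fit tests.** Point-null KSD tests are due to Liu et al. (2016) and Chwialkowski et al. (2016), with a discrete version in Yang et al. (2018). Key et al. (2025), Brück et al. (2025) and Huang and Niu (2025) treat composite nulls of fixed dimension. We use the Stein operator of the Gibbs sampler, as in Bresler and Nagaraj (2019).

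**Testing and learning on large alphabets.** The point-null rate follows from Paninski (2008) and Chan et al. (2014). Testing by learning (Acharya et al., 2015) pays for a full fit. To our knowledge, the published bounds for (1) are the resulting $K^{(r+1)/2}$ and $K^r$. The closest work is Canonne et al. (2018), who show that testing conditional independence on $[K]^3$ takes order $K^{7/4}$ observations. Their model is decomposable, and their priors are independent across strata. The model in (1) has no such decomposition. Estimation and graph recovery are studied by Wu et al. (2019), Vuffray et al. (2020) and Fan et al. (2026).

**Ideas used in the proofs.** The test combines the superposition of marginals (Kirkwood, 1935), pseudo-likelihood (Besag, 1975), and bounded approximations of sparse tables in cut-type norms (Frieze and Kannan, 1999; Green and Tao, 2008). Removing nuisance bias with multilinear statistics follows Robins et al. (2008) and Canonne et al. (2018). The lower bound draws on parity examples in hypergraph quasirandomness (Gowers, 2006), vanishing homology of sparse random complexes (Aronshtam et al., 2013), and independence of subgraph densities (Erdős et al., 1979). We prove the versions that we need.

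### 1.4 Organization of the paper and notation

Section 2 constructs the test, Section 3 establishes its power and optimality, and Section 4 discusses limitations. The proofs are in Appendices A and B.

**Tables.** Integrals are averages under the uniform measure, and densities are relative to that measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the corresponding $L^2$ inner product and norm. For a tuple of tables, squared norms are summed. The marginal of $p$ on $S$ is $p_S$, and $\hat p_S$ is an empirical version. A *fresh batch* is a set of observations not used earlier at the same node.

**Constants.** Throughout, $r\ge2$ and $t=r+1$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $r$ and on the bounds $\Delta$ and $L$ below.

## 2 A Stein test without a consistent fit

### 2.1 Preliminaries: the model and its KSD

Fix a graph $G$ on $[d]$ of maximum degree at most $\Delta$.

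**Definition 1 (Bounded model of order $q$).** The class $\mathcal P_q$ consists of the densities

$$p(x)\propto\exp\Big\{\sum_S f_S(x_S)\Big\},$$

where $S$ ranges over the nonempty cliques of $G$ with $|S|\le q$, $\|f_S\|_\infty\le L$, and $\int f_S\,dx_j=0$ for every $j\in S$.

The $f_S$ are the orthogonal ANOVA components of $\log p$. The alternative in (1) is

$$\mathcal P_{r+1}(\varepsilon)=\Big\{p\in\mathcal P_{r+1}:\max_{|S|=r+1}\|f_S\|\ge\varepsilon\Big\}.$$

All full conditionals are bounded above and below. Averaging them and applying the chain rule gives a constant $B_0$ such that $B_0^{-1}\le p_S\le B_0$ whenever $|S|\le\Delta+1$.

Fix a node $i$ with at least $r$ neighbours, since other nodes lie in no clique of size $t$. Let $U$ be its neighbourhood, let $V=U\cup\{i\}$, and let $\mathcal F$ be the family of $r$-subsets of $V$ containing $i$. Positive tables $\phi=(\phi_F)_{F\in\mathcal F}$ define a conditional density and a Stein operator:

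$$\kappa_\phi=\frac{\prod_F\phi_F}{Z_\phi},\qquad Z_\phi=\int\prod_F\phi_F\,dx_i,\qquad \mathcal A_\phi g=g-\int g\,\kappa_\phi\,dx_i .$$

Evaluating $Z_\phi$ at a point takes only $K$ terms. For $i\in S\subseteq V$ and $g=g(x_S)$, we have $\mathbb E_p[\mathcal A_\phi g]=\langle R_S(\phi),g\rangle$, where

$$R_S(\phi)=(p_V-p_U\kappa_\phi)_S=p_S-M_S(\phi,p_U)\prod_{F\subseteq S}\phi_F,\qquad M_S(\phi,p_U)=\int\frac{p_U\prod_{F\not\subseteq S}\phi_F}{Z_\phi}\,dx_{V\setminus S}. \tag{2}$$

Thus $\|R_S(\phi)\|$ is the KSD for the kernel $K^{|S|}\mathbf 1\{x_S=x_S'\}$.

### 2.2 Fitting a correction to the marginals

We parametrize the potentials relative to the unknown marginals:

$$\phi^u_F=p_F\,e^{u_F}.$$

The factor $p_F$ cannot be estimated consistently when $n\ll K^r$, but it has an unbiased estimate. We will show that the correction $u_F$ can be estimated from order $K^{r-1}$ observations.

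**Normalization.** Write $\Pi h=h-\int h\,dx_i$. Assign to each set $A$ with $i\in A\subseteq V$ and $|A|\le r$ one member $F(A)\supseteq A$ of $\mathcal F$. Let $(\Lambda u)_F$ be the sum of the ANOVA components of $\sum_{F'}u_{F'}$ indexed by the sets $A$ with $F(A)=F$. The linear map $\Lambda$ is bounded by $C$ in both $L^2$ and $L^\infty$, and

$$\Lambda^2=\Lambda,\qquad \sum_F(\Lambda u)_F=\Pi\sum_Fu_F,\qquad\|\Lambda u\|=\Big\|\Pi\sum_Fu_F\Big\|. \tag{3}$$

Under $H_0$, the conditional density at $i$ equals $\kappa_{\phi^*}$ for some $\phi^*$ with bounded logarithms. Set $u^*=\Lambda(\log\phi^*_F-\log p_F)_{F\in\mathcal F}$. Then $\kappa_{\phi^{u^*}}=\kappa_{\phi^*}$, and $\|u^*\|_\infty\le b$ for a constant $b$. Let $\operatorname{clip}$ denote entrywise truncation to $[-b,b]$, and put $B=B_0e^b$.

**Bounded surrogates.** For a table $E$ on $[K]^F$, define

$$\mathcal N_\delta(E)=\max_{j\in F}\ \sup\Big\{\Big\langle E,\prod_{l\in F}g_l\Big\rangle:\ g_l:[K]^{F\setminus\{l\}}\to[-1,1],\ \|g_j\|\le\delta\Big\}.$$

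The routine $\mathsf{Sur}(u,\delta,\tau)$ takes a fresh batch of size $\lceil K^{r-1}\tau/\delta^2\rceil$. For each $F$, it returns a table $\tilde\phi_F$ with entries in $[1/B,B]$ that minimizes $\mathcal N_\delta(\tilde\phi_F-\hat p_Fe^{u_F})$.

> **Algorithm 1: Marginal correction at node $i$**
>
> **Input:** accuracy $\delta\in(0,1)$, confidence parameter $\tau\ge1$, step size $\eta$, epoch length $T_0$.
>
> 1. Set $u=0$ and $k_0=\lceil\log_2(1/\delta)\rceil$.
> 2. For $k=k_0-1,\dots,0$:
>    - Repeat $T_0$ times. Compute $\tilde\phi=\mathsf{Sur}(u,2^k\delta,2^k\tau)$, form $\hat p_U$ from a fresh batch of the same size, and update every $F$ by
>    $$u_F\leftarrow\operatorname{clip}\big(u_F-\eta\{e^{u_F}M_F(\tilde\phi,\hat p_U)-1\}\big).$$
>    - Set $u\leftarrow\operatorname{clip}(\Lambda u)$.
>
> **Output:** $u$ and $\tilde\phi=\mathsf{Sur}(u,\delta,\tau)$.

The batch sizes are geometric in $k$, so the algorithm uses at most $CK^{r-1}\tau/\delta^2$ observations.

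**Proposition 1 (Accuracy of the correction).** *For suitable constants $\eta$ and $T_0$, the following hold with probability at least $1-Ce^{-\tau}$.*

*(a) If $p\in\mathcal P_{r+1}$, then $\|M_S(\tilde\phi,p_U)-M_S(\phi^u,p_U)\|\le C\delta$ whenever $i\in S\subseteq V$.*

*(b) If $p\in\mathcal P_r$, then also $\|u-u^*\|\le C\delta$.*

Appendix A.1 contains the proof.

### 2.3 The test statistic

For $i\in S\subseteq V$ with $|S|=t$, define

$$\widehat R_S=\hat p_S-M_S(\tilde\phi,\hat p_U)\prod_{F\subseteq S}\hat p_F\,e^{u_F}. \tag{4}$$

Each of the $r+2$ empirical tables in (4) comes from its own fresh batch of size

$$n_0=\big\lceil K^{t/2}\delta^{-2}+K^{r-1/2}\delta^{-2/t}\big\rceil .$$

These tables enter the product multilinearly, so their noise creates no bias.

> **Algorithm 2: Stein test of interaction order**
>
> **Input:** $\delta$, $\tau$ and a threshold constant $C_0$.
>
> 1. Run Algorithm 1 at every node with at least $r$ neighbours. Different nodes reuse the same data.
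> 2. For each such $i$ and each $S$ as above, let $T_{i,S}$ be the median of $\lceil8\tau\rceil$ copies of $\langle\widehat R_S,\widehat R_S'\rangle$. Every copy of (4) uses fresh batches and the same $(u,\tilde\phi)$.
>
> **Output:** reject $H_0$ if $\max_{i,S}T_{i,S}>C_0\delta^2$.

## 3 Power analysis and optimality

**Theorem 1 (Level and power).** *Let $\varepsilon\in(0,1]$ and $\alpha\in(0,1/2)$. Run Algorithm 2 with $\delta=c_0\varepsilon$ and $\tau=\log(Cd/\alpha)$, for suitable constants $c_0$, $C_0$ and $C$. The test has level $\alpha$ on $\mathcal P_r$ and power at least $1-\alpha$ on $\mathcal P_{r+1}(\varepsilon)$. The number of observations it uses is at most*

$$C\log(d/\alpha)\left(\frac{K^{r-1/2}}{\varepsilon^{2/(r+1)}}+\frac{K^{r-1}+K^{(r+1)/2}}{\varepsilon^2}\right).$$

We prove this in Appendix A.2. The next theorem, proved in Appendix B, shows that the power of $K$ cannot be lowered by any method.

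**Theorem 2 (Lower bound for all tests).** *There are $L_0,\varepsilon_0>0$, depending only on $r$, with the following property. Suppose $L\ge L_0$ and $G$ has a clique of size $r+1$. For every $\gamma>0$ there is $c=c(r,\gamma)>0$ such that every test based on $1\le n\le cK^{r-1/2}$ observations satisfies*

$$\sup_{p\in\mathcal P_r}\mathbb P_p(\text{reject})+\sup_{p\in\mathcal P_{r+1}(\varepsilon_0)}\mathbb P_p(\text{accept})\ge1-\gamma .$$

Let $n^*$ be the smallest sample size at which both worst-case errors in (1) can be held to $\alpha\in(0,1/2)$. The two theorems give the following.

**Corollary 1 (Sample complexity).** *Under the conditions of Theorem 2, fix $0<\varepsilon\le\min(\varepsilon_0,1)$. Then*

$$cK^{r-1/2}\le n^*\le CK^{r-1/2}\log d,$$

*with constants depending only on $r,\Delta,L,\varepsilon,\alpha$. In particular, testing for the highest-order interaction in a bounded table on $[K]^t$ has sample complexity $\Theta(K^{t-3/2})$ for every $t\ge3$.*

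**Remark 1 (Total variation).** When $d=t$ and $G$ is complete,

$$c\|f_{[t]}\|^2\le\inf_{p_0\in\mathcal P_r}\|p-p_0\|_{\mathrm{TV}}\le C\|f_{[t]}\|.$$

The right inequality follows by deleting $f_{[t]}$. The left follows from $\|f_{[t]}\|^2\le\|\log p-\log p_0\|^2\le C\int|p-p_0|$. The same sample complexity therefore holds for a small fixed separation in total variation.

**Remark 2 (Intuition for the exponent).** Take $d=t$, ignore the correction $u$, and let $Q$ be the product of the $t$ marginals of order $r$. Then $\|p-Q\|^2=\int p^2-2\int pQ+\int Q^2$. The direct unbiased estimate of the last term counts cells that have two observations on each of the $t$ axis-parallel lines through them. There are about $K^t(n/K^{t-1})^{2t}$ such configurations, and they first appear at $n\asymp K^{t-3/2}$. Theorem 2 shows that nothing visible earlier can substitute for them.

The routine $\mathsf{Sur}$ is convex, but we do not know how to solve it in time polynomial in $K$ for general $r$. Appendix A.3 gives a relaxation.

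**Proposition 2 (Polynomial time).** *For fixed $r,d,L,\varepsilon,\alpha$, the guarantees of Theorem 1 are attained by a test that uses $O(K^{r-2^{1-r}})$ observations and runs in time polynomial in $K$.*

## 4 Discussion and extensions

Unknown potentials multiply the point-null sample size in (1) by $K^{r/2-1}$. This cost belongs to the problem and not to a particular calibration. A consistent fit is nevertheless unnecessary, because an unbiased factor can replace the part of each potential that cannot be estimated.

**Other parameters.** Our result is sharp in $K$ at fixed separation. We have not determined the optimal dependence on $\varepsilon$ or $d$, and the lower bound requires $L\ge L_0(r)$. Alternatives of order above $r+1$ may have other exponents.

**Computation and calibration.** It remains open whether $K^{r-1/2}$ is attainable in polynomial time for every $r$. Our threshold also depends on $L$ and $\Delta$. A bootstrap for (4) with asymptotically exact level would make the test more useful in practice.

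## References

Acharya, J., Daskalakis, C. and Kamath, G. (2015). Optimal testing for properties of distributions. *NeurIPS*.

Aronshtam, L., Linial, N., Łuczak, T. and Meshulam, R. (2013). Collapsibility and vanishing of top homology in random simplicial complexes. *Discrete Comput. Geom.* 49.

Bartlett, M. S. (1935). Contingency table interactions. *J. R. Stat. Soc. Suppl.* 2.

Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2.

Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician* 24.

Björner, A. (1995). Topological methods. In *Handbook of Combinatorics*.

Bresler, G. and Nagaraj, D. (2019). Stein's method for stationary distributions of Markov chains and application to Ising models. *Ann. Appl. Probab.* 29.

Brück, F., Reimoser, V. and Baier, F. (2025). Composite goodness-of-fit test with the kernel Stein discrepancy and a bootstrap for degenerate U-statistics with estimated parameters. arXiv:2510.22792.

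Canonne, C., Diakonikolas, I., Kane, D. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*.

Chan, S., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.

Chwialkowski, K., Strathmann, H. and Gretton, A. (2016). A kernel test of goodness of fit. *ICML*.

Erdős, P., Lovász, L. and Spencer, J. (1979). Strong independence of graphcopy functions. In *Graph Theory and Related Topics*.

Fan, X., Feng, R., Leng, C. and Wu, W. (2026). Weighted score matching on bounded domains: nonparametric density estimation and interaction graph recovery. arXiv:2610.39335.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19.

Gowers, W. T. (2006). Quasirandomness, counting and regularity for 3-uniform hypergraphs. *Combin. Probab. Comput.* 15.

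Green, B. and Tao, T. (2008). The primes contain arbitrarily long arithmetic progressions. *Ann. Math.* 167.

Green, B. and Tao, T. (2010). Linear equations in primes. *Ann. Math.* 171.

Huang, Z. and Niu, Z. (2025). Computationally efficient goodness-of-fit tests through kernelized Stein discrepancy. arXiv:2512.20007.

Key, O., Gretton, A., Briol, F.-X. and Fernandez, T. (2025). Composite goodness-of-fit tests with kernels. *JMLR* 26(51).

Kirkwood, J. G. (1935). Statistical mechanics of fluid mixtures. *J. Chem. Phys.* 3.

Liu, Q., Lee, J. and Jordan, M. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory* 54.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

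Vuffray, M., Misra, S. and Lokhov, A. (2020). Efficient learning of discrete graphical models. *NeurIPS*.

Wu, S., Sanghavi, S. and Dimakis, A. (2019). Sparse logistic regression learns all discrete pairwise graphical models. *NeurIPS*.

Yang, J., Liu, Q., Rao, V. and Neville, J. (2018). Goodness-of-fit testing for discrete distributions via Stein discrepancy. *ICML*.

## Appendix A. Proofs for the test

For a function $a$ on $[K]^V$, let $\Psi(a)=\int p_U\log(\int e^a\,dx_i)\,dx_U$. Its gradient is $p_Ue^a/\int e^a\,dx_i$. Its second derivative in direction $h$ is the $p_U$-average of the variance of $h$ under the conditional density proportional to $e^a$. Hence, whenever $\|a\|_\infty$ is bounded by a constant,

$$c\|\Pi h\|^2\le D^2\Psi(a)[h,h]\le C\|\Pi h\|^2. \tag{5}$$

For a table $E$ on $[K]^F$, define the weak norm

$$\|E\|_*=\max_{j\in F}\ \sup\Big\|\int E\prod_{l\in F\setminus\{j\}}g_l\,dx_j\Big\|,$$

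where the supremum is over $g_l:[K]^{F\setminus\{l\}}\to[-1,1]$.

### A.1 Proof of Proposition 1

**Lemma 1 (Stability).** *If $\phi$ and $\phi'$ have entries in $[1/B,B]$, then*

$$\|M_S(\phi,p_U)-M_S(\phi',p_U)\|\le C\sum_F\|\phi_F-\phi_F'\|_*.$$

*Proof.* It suffices to change one potential $\phi_F$, say by $E$. Fix $x_{V\setminus F}$. Every other $F'\in\mathcal F$ omits an element of $F\setminus\{i\}$. The product of the other potentials is therefore a bounded multiple of some $\prod_{l\in F\setminus\{i\}}g_l$. Integrating over $x_i$ gives $\|Z_\phi-Z_{\phi'}\|\le C\|E\|_*$, which controls the change of the denominator in (2).

The numerator changes only if some $j\in F$ lies outside $S$. Since $p_U/Z_{\phi'}$ does not depend on $x_i$, the factor multiplying $E$ is a bounded multiple of some $\prod_{l\in F}g_l$. Integrate over $x_j$ first, taking $g_j$ outside the integral. The result has norm at most $C\|E\|_*$, and the remaining integrations do not increase it. ∎

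**Lemma 2 (Surrogates).** *Fix $u$ with $\|u\|_\infty\le b$. With probability at least $1-e^{-\tau}$, the output of $\mathsf{Sur}(u,\delta,\tau)$ satisfies $\|\tilde\phi_F-\phi_F^u\|_*\le C\delta$ for all $F$.*

*Proof.* For fixed $j$, $\mathcal N_\delta$ is the supremum of a multilinear form over $r$ symmetric convex bodies of dimension $K^{r-1}$. Each body has a $1/(2r)$-net in its own norm with at most $(1+4r)^{K^{r-1}}$ points. The supremum is at most twice the maximal absolute value over these nets.

For fixed $(g_l)$, the quantity $\langle(\hat p_F-p_F)e^{u_F},\prod_lg_l\rangle$ is a centred average of independent terms bounded by $C$ and with variance at most $C\delta^2$. Bernstein's inequality and a union bound give $\mathcal N_\delta((\hat p_F-p_F)e^{u_F})\le C\delta^2$ for all $F$, with the stated probability. Since $\phi_F^u$ is feasible in the minimization, $E=\tilde\phi_F-\phi_F^u$ also satisfies $\mathcal N_\delta(E)\le C\delta^2$.

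Let $e=\int E\prod_{l\ne j}g_l\,dx_j$, so that $\|e\|_\infty\le B$. If $\|e\|\ge B\delta$, then $g_j=\delta e/\|e\|$ is admissible in $\mathcal N_\delta$, and $\delta\|e\|\le C\delta^2$. In either case $\|e\|\le C\delta$. ∎

Lemmas 1 and 2 prove part (a). We now prove part (b).

**Step 1: A convex objective.** On the box $\|u\|_\infty\le b$, consider

$$\Phi(u)=\Psi\Big(\sum_F\log\phi_F^u\Big)-\sum_F\langle p_F,u_F\rangle .$$

Use the weighted inner product $\sum_F\langle p_Fu_F,u_F'\rangle$, whose norm is equivalent to $\|\cdot\|$. Although the weights are unknown, projection onto the box is still $\operatorname{clip}$. By (2), the gradient in this inner product is

$$(\nabla\Phi(u))_F=e^{u_F}M_F(\phi^u,p_U)-1,$$

and it vanishes at $u^*$. By (3) and (5),

$$\Phi(u)-\Phi(u^*)\ge c\|\Lambda(u-u^*)\|^2. \tag{6}$$

By (5), we may choose a constant $\eta$ so that the Hessian lies between $0$ and $1/\eta$ on the box. The exact update $u\mapsto\operatorname{clip}(u-\eta\nabla\Phi(u))$ is then nonexpansive in the weighted norm. After $T_0$ exact updates from $u^0$, the standard projected-gradient bound (Beck and Teboulle, 2009, Theorem 3.1) gives an iterate $\bar u$ with

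$$\Phi(\bar u)-\Phi(u^*)\le C\|u^0-u^*\|^2/T_0.$$

By (6), a constant $T_0$ ensures $\|\Lambda(\bar u-u^*)\|\le\|u^0-u^*\|/4$.

**Step 2: Gradient errors.** Write $\delta_k=2^k\delta$ and condition on the past. The table $M_F(\tilde\phi,\hat p_U)$ is an average of independent tables with mean $M_F(\tilde\phi,p_U)$. Each is bounded by $CK^{r-1}$ and supported on one value of $x_{F\setminus\{i\}}$, so its norm is at most $CK^{(r-1)/2}$.

A second-moment bound and McDiarmid's inequality show that the sampling error has norm at most $C\delta_k$, except with probability $e^{-2^k\tau}$. Together with Lemmas 1 and 2, this makes every gradient error in epoch $k$ at most $C\delta_k$. The failure probabilities over all epochs sum to at most $Ce^{-\tau}$.

**Step 3: Contraction.** Let $e_k$ be the distance to $u^*$ after epoch $k$, with $e_{k_0}=\|u^*\|\le C\delta_{k_0}$. By nonexpansiveness, the actual and exact iterates within epoch $k$ differ by at most $CT_0\delta_k$. Since $\Lambda u^*=u^*$ and $u^*$ lies in the box,

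$$\|\operatorname{clip}(\Lambda u)-u^*\|\le\|\Lambda(u-u^*)\|.$$

Hence $e_k\le e_{k+1}/4+C\delta_k$. As $\delta_{k+1}=2\delta_k$, induction gives $e_0\le C\delta$. ∎

### A.2 Proof of Theorem 1

Fix a node, and condition on $(u,\tilde\phi)$ within the event of Proposition 1. By (2) and (4), the mean $\bar R_S=\mathbb E\widehat R_S$ satisfies

$$\|\bar R_S-R_S(\phi^u)\|\le C\delta. \tag{7}$$

**Step 1: The null.** We have $R_S(\phi^{u^*})=0$, and $u\mapsto R_S(\phi^u)$ is $C$-Lipschitz on the box. Thus $\|\bar R_S\|\le C\delta$.

**Step 2: The alternative.** Suppose $|S_0|=t$, $\|f_{S_0}\|\ge\varepsilon$ and $i\in S_0$. Put

$$h=\Pi\Big(\sum_{A\ni i}f_A-\sum_F\log\phi_F^u\Big).$$

Its ANOVA components $h_A$ have $i\in A\subseteq V$ and $|A|\le t$, and $h_{S_0}=f_{S_0}$. Integrating (5) along a segment gives

$$c\|h\|^2\le\langle p_V-p_U\kappa_{\phi^u},h\rangle=\sum_A\langle R_A(\phi^u),h_A\rangle\le C\|h\|\max_{|S|=t}\|R_S(\phi^u)\|.$$

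The last inequality uses that $R_A$ is a marginal of $R_S$ when $A\subseteq S$. By (7), some $S$ has $\|\bar R_S\|\ge c\varepsilon-C\delta$.

**Step 3: Covariance.** Put $\nu=K^r/n_0$. We claim that

$$\operatorname{Var}\langle\widehat R_S,g\rangle\le v\|g\|^2,\qquad v=C\big(n_0^{-1}+K^{-t}\nu^t\big). \tag{8}$$

An empirical error $\xi_A=\hat p_A-p_A$ satisfies $\mathbb E\langle\xi_A,g\rangle^2\le B_0\|g\|^2/n_0$. The right side is the exact value for a table of independent centred entries with variance $B_0K^{|A|}/n_0$. In any expression multilinear in independent errors, replacing the errors one at a time by such tables can only increase the second moment.

Expand $\langle\widehat R_S-\bar R_S,g\rangle$ into at most $2^t$ multilinear terms. A term with one error has second moment at most $C\|g\|^2/n_0$. A term with $a\ge2$ errors is an integral of their product against a function bounded by $C|g|$. There are two cases.

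- If $\xi_U$ is absent, the integral is over $x_S$. Two distinct sets $F$ cover $S$, so after the replacement the products at different $x_S$ are orthogonal. The second moment is at most $CK^{-t}\nu^a\|g\|^2$.
- If $\xi_U$ is present, the integral is over $x_V$, and $U\cup F=V$. The same argument gives $CK^{-|V|}(K^{|V|-1}/n_0)\nu^{a-1}\|g\|^2=CK^{-t}\nu^a\|g\|^2$.

Since $a\le t$, we have $K^{-t}\nu^a\le K^{-t}(\nu+\nu^t)\le n_0^{-1}+K^{-t}\nu^t$. This proves (8).

**Step 4: Error probabilities.** The choice of $n_0$ gives

$$K^{t/2}v=C\big\{K^{t/2}/n_0+(K^{r-1/2}/n_0)^t\big\}\le C\delta^2.$$

The statistic $\langle\widehat R_S,\widehat R_S'\rangle$ has mean $\|\bar R_S\|^2$ and variance at most $2v\|\bar R_S\|^2+K^tv^2$. By Chebyshev's inequality, it is within $\frac12\|\bar R_S\|^2+C\delta^2$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median $T_{i,S}$ obeys the same bound with probability at least $1-e^{-\tau}$.

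Take a union bound over the at most $Cd$ pairs $(i,S)$. A large $C_0$ gives the level by Step 1, and a small $c_0$ then gives the power by Step 2. The total sample size is at most $C\tau(K^{r-1}\delta^{-2}+n_0)$, as claimed. ∎

### A.3 Proof of Proposition 2

With the other parameters fixed, Algorithm 2 calls $\mathsf{Sur}$ a bounded number of times. The analysis uses only the bounds on its output and the conclusion of Lemma 2. All other steps take polynomial time.

Replace $\mathcal N_\delta$ by the box norm, defined by

$$\|E\|_\Box^{2^r}=\iint\prod_{\sigma\in\{0,1\}^F}E\big((x_l^{\sigma_l})_{l\in F}\big)\,dx^0dx^1 .$$

This is a norm, and it bounds $|\langle E,\prod_lg_l\rangle|$ for all $g_l$ as above (Green and Tao, 2010, Appendix B). Hence $\|E\|_*^2\le B\|E\|_\Box$ when $|E|\le B$. The norm is computable in time $O(K^{2r})$, so the ellipsoid method solves the minimization to any fixed accuracy in polynomial time.

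Use a Poisson batch of mean size $K^r/\nu$, normalized by its mean size, where $\nu=\theta K^{2^{1-r}}$ and $0<\theta\le1$. The entries of $\xi=(\hat p_F-p_F)e^{u_F}$ are then independent and centred. Their moments of even order $k\le 2^r$ are at most $C(\nu+\nu^{k-1})$.

In $\mathbb E\|\xi\|_\Box^{2^r}$, only pairs $(x^0,x^1)$ that agree in $a\ge1$ coordinates contribute. Such a pair involves $2^{r-a}$ distinct entries, each raised to the power $2^a$. Since $2^r-2^{r-a}\le a2^{r-1}$,

$$\mathbb E\|\xi\|_\Box^{2^r}\le C\sum_{a=1}^rK^{-a}\big(\nu+\nu^{2^r-2^{r-a}}\big)\le C\theta .$$

For a small constant $\theta$, Markov's inequality gives the required accuracy and confidence. Capping the batch at twice its mean adds a failure probability that vanishes with $\theta$. ∎

## Appendix B. Proof of the lower bound

Make all variables outside one clique of size $t$ independent and uniform. It then suffices to work on $[K]^t$, with $t\ge3$ and $n\le cK^{t-3/2}$. Apart from this $c$, constants in this appendix depend only on $t$.

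Elements of $[K]^t$ are *cells*, and observations are *points*. Several points may occupy one cell. A *line* in direction $j$ is obtained by fixing all coordinates except $j$, and a *plane* by fixing all except two. A positive table has order $r$ exactly when its value at each cell is a product of weights attached to the $t$ lines through that cell.

We also use simplicial language with coefficients modulo 2. The *vertices* are the pairs $(j,a)\in[t]\times[K]$. Cells, lines and planes are identified with their fixed coordinates, so they are simplices with $t$, $t-1$ and $t-2$ vertices. The boundary of a cell is the set of lines through it. A *cycle* is a set of lines of which every plane contains an even number.

### B.1 The geometry of a sparse sample

For a set $P$ of points, let $v(P)$ be the number of vertices they use, and put

$$\operatorname{wt}(P)=v(P)-\tfrac32|P|.$$

Call $P$ *linked* if it can be built from one point by the following moves.

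- **(M1)** Add a point that shares a line with a point already present.
- **(M2)** Add two points on a common line, where that line lies in a plane through a point already present.

Move (M1) lowers the weight by at least $1/2$, and (M2) does not raise it. Call the sample *regular* if every linked set has positive weight.

**Lemma 3 (Regularity).** *Suppose $p\le B_1$ for a constant $B_1$, and $n\le cK^{t-3/2}$ with $c$ small. Then the sample is regular with probability at least $1-Cc$.*

*Proof.* A linked set of $s$ points carries a rooted tree in which each non-root point agrees with its parent outside one or two marked directions. In (M2), the second point is a child of the first. The number $f$ of marks is at most $3(s-1)/2$, and there are at most $(4t^2)^s$ marked tree shapes.

Fix a shape and list parents before children. Then $v(P)=t+f-e$, where $e$ counts marked coordinates that repeat an earlier value in the same direction. Nonpositive weight requires

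$$e\ge e_0:=\max\{0,\lceil t+f-3s/2\rceil\},$$

and $e_0\le t$. The number of assignments of cells with at least $e_0$ repeats is at most $K^{t+f-e_0}(2s^2)^{e_0}\le K^{3s/2}(2s^2)^t$. Each is realized by distinct observations with probability at most $(nB_1K^{-t})^s$. The total probability is at most $\sum_{s\ge1}(4t^2B_1c)^s(2s^2)^t\le Cc$. ∎

Let $k_x$ and $N_\ell$ count the points in cell $x$ and on line $\ell$, and put $k_x^*=\min_{\ell\ni x}N_\ell$. A line is *heavy* if $N_\ell\ge2$. An occupied cell is *full* if all its lines are heavy. A line through a full cell is *private* if it meets no other full cell. Full cells are grouped into *components* by the relation of sharing a line.

**Lemma 4 (Components).** *In a regular sample:*

*(a) $N_\ell\le2t$ for every line, and each component has at most $2t$ cells;*

*(b) within each component, $\sum_x(k_x^*-k_x)\le1$;*

*(c) every full cell has at least two private lines.*

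*Proof.* A set of $s$ points connected through lines has weight at most $t-1-s/2$. Hence

$$s\le2t-3, \tag{9}$$

which proves (a).

For (b), note that $k_x^*\ge k_x$. If $k_x^*-k_x\ge2$, the lines through $x$ carry more than $2t$ points, contrary to (9). Suppose instead that two cells $x,x'$ of a component both have $k^*-k\ge1$. Then every line through either cell meets another occupied cell.

If $x$ and $x'$ are collinear, their remaining lines give $2+2(t-1)$ distinct occupied cells. Otherwise the lines through $x$ and those through $x'$ have at most two cells in common, which gives at least $2(t+1)-2$. Both counts contradict (9).

For (c), part (b) shows that at most one cell of a component has $k_x=1$. If a full cell shares $a$ lines with other full cells, we obtain $a+1$ cells holding at least $2a+1$ points. By (9), $a\le t-2$. ∎

**Lemma 5 (Vanishing homology).** *In a regular sample, every cycle of heavy lines is the boundary of a unique set of full cells.*

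*Proof.* Uniqueness follows from Lemma 4(c). If a cycle $z$ of heavy lines equals $\partial\mathcal C$ for a set $\mathcal C$ of occupied cells, then those cells are full. Indeed, each of their lines either belongs to $z$ or meets a second cell of $\mathcal C$. It therefore suffices to find such a set of occupied cells.

Splitting $z$ if necessary, assume that it is connected under the relation of lying in a common plane. Let $P$ be the set of all points on its lines. By visiting these lines in a connected order, we can build $P$ from any nonempty subset using (M1) and (M2). Thus $P$ is linked, and

$$\operatorname{wt}(P')\ge\operatorname{wt}(P)>0\qquad\text{for every nonempty }P'\subseteq P. \tag{10}$$

Suppose $z$ is not the boundary of any set of cells occupied by $P$. Among the cycles $z'=z+\partial\mathcal C$, with $\mathcal C$ such a set, choose one with the fewest vertices. Let $W\ne\emptyset$ be its vertex set. Let $\mathcal I$ be the cells occupied by $P$ whose vertices all lie in $W$. Let $\mathcal B$ be the lines of $z'$ that meet no cell of $\mathcal I$.

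**Step 1: Bounding $|W|$.** We show that every $y\in W$ belongs to at least $t-1$ simplices of $\mathcal I\cup\mathcal B$. Let $\mathcal K$ be the complex generated by the sets $\sigma\setminus\{y\}$ with $y\in\sigma\in\mathcal I\cup\mathcal B$. The link of $y$ in $z'$ is a reduced $(t-3)$-cycle in $\mathcal K$.

By the nerve theorem, a union of simplices is homotopy equivalent to the nerve of those simplices (Björner, 1995). If $\mathcal K$ had at most $t-2$ generators, its nerve would have too few vertices to carry a nonzero reduced $(t-3)$-cycle. The link would then equal $\partial\mathcal D$ for a set $\mathcal D$ of $(t-2)$-dimensional simplices of $\mathcal K$.

Adjoining $y$ to the members of $\mathcal D$ gives cells of $\mathcal I$. Adding their boundaries to $z'$ removes $y$ and introduces no new vertex, which contradicts minimality. Counting incidences now gives $(t-1)|W|\le t|\mathcal I|+(t-1)|\mathcal B|$. Since $t\ge3$,

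$$|W|\le\tfrac32|\mathcal I|+|\mathcal B|. \tag{11}$$

**Step 2: Selecting points.** Select one point in each cell of $\mathcal I$. Every line of $\mathcal B$ carries a point of $P$. Select two of its points if possible, and its only point otherwise. A point selected on a line of $\mathcal B$ has exactly one vertex outside $W$, its *outer vertex*. In particular, different lines of $\mathcal B$ give different points.

Give each point selected on $\mathcal B$ a credit of $3/2$. Each outer vertex costs $1$, divided equally among the selected points that use it. A point retains at least $1/2$, and at least $1$ if its outer vertex is shared. Thus each line of $\mathcal B$ retains at least $1$, unless it has a single point with an unshared outer vertex. Call such a line *deficient*. It retains $1/2$.

**Step 3: Removing the deficit.** Let $\ell$ be deficient, with its point in cell $x$. Since $\ell$ carries only one point of $P$, it is not in $z$, and hence $x\in\mathcal C$. Any other line $\ell'$ through $x$ contains the outer vertex, so $\ell'\notin z'$. Therefore $\ell'$ belongs to $z$ or meets another cell of $\mathcal C$. In either case it carries another point of $P$, which we select.

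This additional point contains the unshared outer vertex, so it was not selected in Step 2. It has at most two vertices outside $W$, so it serves at most two deficient lines. If it serves one, it introduces at most one new vertex and retains at least $1/2$ of its credit $3/2$. If it serves two, it introduces none and retains $3/2$. All deficits are covered.

The selected set $P'$ therefore satisfies $\operatorname{wt}(P')\le|W|-\frac32|\mathcal I|-|\mathcal B|\le0$, by (11). This contradicts (10). ∎

### B.2 Two algebraic lemmas

A *pattern* $H$ is a finite abstract system of cells and lines with the following properties.

- Each line has a direction in $[t]$, a number $N_\ell\in\{2,\dots,2t\}$, and at least one cell.
- Each cell lies on exactly one line of each direction, and two cells share at most one line.
- Each cell has at least two lines that contain no other cell.

Isomorphisms preserve directions and numbers. Let $\mathcal H$ be the finite set of isomorphism classes of nonempty connected patterns with at most $2t$ cells. By Lemma 4, every component of a regular sample belongs to $\mathcal H$. So does every connected subset of a component, with the numbers $N_\ell$ unchanged. Below we omit a direction index when a line determines it.

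The first lemma supplies freedom under the null. Let $\mathbb G=\mathbb F_2^D$. Introduce real variables $\Gamma_j(N,\zeta)$ for $j\in[t]$, $2\le N\le2t$ and $\zeta\in\mathbb G\setminus\{0\}$, and set $\Gamma_j(N,0)=1$. For an assignment $\xi$ of elements of $\mathbb G$ to the cells of $H$, write $(\partial\xi)_\ell=\sum_{x\in\ell}\xi_x$. Define

$$Y_H(\Gamma)=\sum_\xi\prod_\ell\Gamma\big(N_\ell,(\partial\xi)_\ell\big).$$

**Lemma 6 (Freedom under the null).** *For some $D$, the map $\Gamma\mapsto(Y_H(\Gamma))_{H\in\mathcal H}$ has surjective derivative on a dense set.*

*Proof.* By the Jacobian criterion, it suffices to show that these polynomials are algebraically independent for some $D$. The polynomial $Y_H$ is multiplicative over disjoint unions. A polynomial relation is therefore a linear relation among the $Y_H$ of pairwise non-isomorphic, possibly disconnected, patterns.

Fix a nontrivial candidate relation. Let $H$ be a pattern in it with the largest number $e$ of cells, and let $D\ge e$. Assign distinct basis vectors to the cells of $H$, and consider the resulting monomial. Suppose it also arises from an assignment $\xi'$ on a pattern $H'$ in the relation.

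The private lines of $H$ show that the $\xi'_x$ span those $e$ basis vectors. Hence $H'$ has exactly $e$ cells, the $\xi'_x$ are independent, and every line of $H'$ contributes a variable. For an independent assignment, two lines have equal sums exactly when they are private lines of the same cell. The vectors that occur at least twice in the monomial are thus the cell labels, for both $H$ and $H'$.

It follows that $\xi'$ uses the same basis vectors. The monomial then records the direction, number and cells of every line, so $H'\cong H$. The monomial cannot cancel, and the candidate relation fails for all large $D$.

Let $\mathfrak I_D$ be the ideal of relations valid for $D$. It is prime, being the kernel of a homomorphism into a polynomial ring. Setting $\Gamma(N,\zeta)=0$ for $\zeta\notin\mathbb F_2^D\subset\mathbb F_2^{D+1}$ recovers the polynomials for $D$, because each cell has a private line. Hence $\mathfrak I_{D+1}\subseteq\mathfrak I_D$. We have shown that $\bigcap_D\mathfrak I_D=\{0\}$. A decreasing chain of prime ideals in finitely many variables stabilizes, so $\mathfrak I_D=\{0\}$ for some $D$. ∎

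The second lemma constructs a true interaction of order $t$ that imitates an invariance of the null: given the line counts, the likelihood does not depend on the cell counts. When lines carry labels $\omega_\ell$, write $\omega_x$ for the tuple of labels on the $t$ lines through $x$.

**Lemma 7 (A hidden interaction).** *There exist finite label sets $\Omega_1,\dots,\Omega_t$ with fully supported probability measures $\mu_j$, a positive function $\varphi$ on the labels, and, for each $\omega\in\prod_j\Omega_j$, a finitely supported law for a variable $J>0$, with the following properties. Write $\psi_k(\omega)=\mathbb E[J^k\mid\omega]-1$.*

*(a) $\operatorname{Var}(J\mid\omega)>0$ for some $\omega$.*

*(b) $\int\psi_1(\omega)\varphi(\omega_j)\,\mu_j(d\omega_j)=0$ for every $j$ and every $\omega_{-j}$.*

*(c) For $H\in\mathcal H$, the quantity*

$$w(H,k)=\int\prod_x\psi_{k_x}(\omega_x)\prod_\ell\varphi(\omega_\ell)^{N_\ell}\mu(d\omega_\ell)$$

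*has the same value at $k=k^*$ and at every $k$ obtained by lowering one entry of $k^*$ by one.*

*Proof.* Properties (b) and (c) are unchanged by rescaling the measures, so we normalize them only at the end.

**Step 1: Independent rooted functions.** Start with disjoint label sets under counting measure, a positive $\varphi$, and a function $a:\prod_j\Omega_j\to[0,1/2]$. For each isomorphism class of a pattern $H\in\mathcal H$ with a root cell $x_0$, put

$$h_{H,x_0}(\omega)=\sum_{(\omega_\ell):\ \omega_{x_0}=\omega}\ \prod_{x\ne x_0}\{-a(\omega_x)\}\prod_\ell\varphi(\omega_\ell)^{N_\ell}.$$

We choose the label sets, $\varphi$ and $a$ to make these functions linearly independent.

First take $2t$ labels per direction, fix $\omega$, and view $h_{H,x_0}(\omega)$ as a polynomial in the values of $a$ and $\varphi$. In a proposed linear relation, choose a rooted pattern with the most lines and label its lines injectively. By maximality, the resulting monomial can arise only from injective labellings. It then determines the rooted pattern and cannot cancel. The polynomials are therefore linearly independent.

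Consequently, finitely many choices of $(a,\varphi)$, with $0<a<1/2$ and $\varphi>0$, give a nonsingular evaluation matrix. Take the disjoint union of the corresponding label sets, and put $a=0$ on tuples that mix different parts. Since the patterns are connected, each $h_{H,x_0}$ is unchanged within a part. The functions are now linearly independent.

**Step 2: A two-parameter construction.** Let $\beta$ be a real function on label tuples, and let $\theta>0$. On a tuple $\omega$, set $J=\theta$ with probability $a(\omega)$, and $J=1+\beta(\omega)$ otherwise. Thus

$$\psi_k=a\theta^k+(1-a)(1+\beta)^k-1 .$$

Next give each label a *copy* of mass $1/\theta$, whose $\varphi$-value is $\theta$ times that of the original. On a tuple containing $s\ge1$ copies, with underlying original tuple $\omega$, set $J=1+(-1)^s\psi_1(\omega)$ deterministically.

In (b), each label and its copy cancel exactly. For small $\beta$ and $\theta$, all values of $J$ are positive and (a) holds.

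**Step 3: Solving the equations in (c).** Put

$$E_{H,x_0}(\beta,\theta)=w(H,k^*)-w(H,k^*-\mathbf 1_{x_0}).$$

A line labelled by a copy contributes the factor $\theta^{N_\ell-1}$, and $N_\ell\ge2$. Hence $E$ extends to a polynomial in $(\beta,\theta)$, to which copies contribute nothing at $\theta=0$.

At $\theta=0$, the original tuples have $\psi_k=(1-a)(1+\beta)^k-1$ for all $k\ge1$. Since $k^*_{x_0}\ge2$, this gives

$$E_{H,x_0}(\beta,0)=\sum_\omega\{1-a(\omega)\}\,h_{H,x_0}(\omega)\,\beta(\omega)+O(\|\beta\|_\infty^2).$$

By Step 1, the derivative in $\beta$ at the origin is surjective. The implicit function theorem yields solutions $\beta(\theta)\to0$ of $E(\beta,\theta)=0$ as $\theta\to0$. Fix a sufficiently small $\theta>0$ and normalize the measures. ∎

### B.3 Proof of Theorem 2

**Step 1: Random tables.** Fix $D$ from Lemma 6 and the *special* labels from Lemma 7. In each direction, add *plain* labels $1,\dots,2t+1$, with $\varphi(s)=s$. For $\rho\in(0,1/2]$, put

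$$\bar\mu_j=(1-\rho)\,\mathrm{Unif}(\text{plain labels})+\rho\mu_j,\qquad m_j(N)=\int\varphi^N\,d\bar\mu_j\ge\tfrac12 .$$

Extend $\Gamma$ to $N\in\{0,1\}$ by $\Gamma_j(N,\zeta)=\mathbf 1\{\zeta=0\}$. For each $g\in\mathbb G$, alter the masses of the plain labels to obtain a measure $\bar\mu_{j,g}$ satisfying

$$\int\varphi^N\,d\bar\mu_{j,g}=m_j(N)\sum_{\zeta\in\mathbb G}\Gamma_j(N,\zeta)(-1)^{\zeta\cdot g},\qquad 0\le N\le2t. \tag{12}$$

This is a nonsingular Vandermonde system. Its solution is a probability measure whenever the free entries of $\Gamma$ lie in a small open neighbourhood $\mathcal U$ of zero, which can be chosen independently of $\rho$.

Give every plane an independent uniform element of $\mathbb G$. Let $g_\ell$ be the sum of these elements over the planes containing $\ell$. Conditionally on them, draw independent labels $\omega_\ell\sim\bar\mu_{j,g_\ell}$, where $j$ is the direction of $\ell$. Define

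$$\tilde p(x)=J_x\prod_{\ell\ni x}\varphi(\omega_\ell),\qquad p=\tilde p\Big/\!\int\tilde p .$$

The *null construction* sets $J_x=1$ everywhere and uses a parameter $\Gamma$ chosen in Step 3.

The *alternative construction* uses a fixed $\Gamma^\circ\in\mathcal U$ at which the derivative in Lemma 6 is surjective. If all labels in $\omega_x$ are special, it draws $J_x$ from the law in Lemma 7, independently across cells. Otherwise it sets $J_x=1$, so that $\psi_k(\omega_x)=0$.

**Step 2: Likelihoods of a regular sample.** Fix a regular configuration $X_1,\dots,X_n$. For $\zeta_\ell\in\mathbb G$, the expectation of $\prod_\ell(-1)^{\zeta_\ell\cdot g_\ell}$ equals one if each binary coordinate of $\zeta$ is a cycle, and zero otherwise. By (12), only heavy lines can carry a nonzero $\zeta_\ell$. By Lemma 5, the surviving $\zeta$ correspond bijectively, through $\zeta=\partial\xi$, to assignments $\xi$ on the full cells. The null construction therefore gives

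$$\mathbb E\prod_{s=1}^n\tilde p(X_s)=\prod_\ell m(N_\ell)\prod_{\text{components }H}Y_H(\Gamma). \tag{13}$$

For the alternative, averaging over the $J_x$ inserts the factor $\prod_{x\text{ occupied}}\{1+\psi_{k_x}(\omega_x)\}$. Expand this product over subsets $\mathcal C$ of the occupied cells, and let $\mathcal L(\mathcal C)$ be the set of lines through them. In a nonzero term, these lines have special labels, whose masses do not depend on $g$.

If $\mathcal C$ contains a cell that is not full, then that cell has $k_x=1$ and a line with $N_\ell=1$. Its term vanishes by Lemma 7(b). If all cells of $\mathcal C$ are full, Lemmas 4(b) and 7(c) allow us to replace $k$ by $k^*$ in each connected part of $\mathcal C$.

Applying (12) and Lemma 5 to the remaining lines gives (13) with $Y_H(\Gamma)$ replaced by

$$Y_H'(\rho)=\sum_{\mathcal C\subseteq\text{cells}(H)}\frac{\rho^{|\mathcal L(\mathcal C)|}\,w(\mathcal C,k^*)}{\prod_{\ell\in\mathcal L(\mathcal C)}m(N_\ell)}\ \sum_{\xi:\ \partial\xi=0\text{ on }\mathcal L(\mathcal C)}\ \prod_{\ell}\Gamma^\circ\big(N_\ell,(\partial\xi)_\ell\big).$$

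Here $w$ is multiplicative over connected parts, and $w(\emptyset)=1$. The quantity $Y_H'(\rho)$ depends on the sample only through the pattern $H$, and it does not depend on $K$ or $n$.

**Step 3: Exact matching.** As $\rho\to0$, only $\mathcal C=\emptyset$ survives, so $Y_H'(\rho)\to Y_H(\Gamma^\circ)$ for every $H\in\mathcal H$. By the choice of $\Gamma^\circ$, the image $Y(\mathcal U)$ contains a neighbourhood of $Y(\Gamma^\circ)$. We can therefore fix $\rho>0$ and $\Gamma\in\mathcal U$, depending only on $t$, such that

$$Y_H(\Gamma)=Y_H'(\rho)\qquad\text{for all }H\in\mathcal H.$$

The two constructions now give exactly the same value of $\mathbb E\prod_s\tilde p(X_s)$ on every regular sample.

**Step 4: Boundedness and separation.** In both constructions, $|\log\tilde p|\le C$. Hence $p\le B_1$, and all ANOVA components of $\log p$ are bounded by a constant $L_0$. Every null table belongs to $\mathcal P_r$.

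Under the alternative, $f_{[t]}=\mathsf P\log J$, where $\mathsf P$ centres every coordinate. This orthogonal projection has diagonal entries $(1-1/K)^t\ge2^{-t}$. Conditional independence of the $J_x$ and Lemma 7(a) give

$$\mathbb E\|f_{[t]}\|^2\ge2^{-t}\,\mathbb E\operatorname{Var}(\log J_x\mid\omega_x)=:2\varepsilon_0^2>0 .$$

After all plain labels are merged into one, the line labels are independent, with laws free of $g$. Thus $\varepsilon_0$ depends only on $t$. Moreover, $J$ is a function of $tK^{t-1}$ independent line variables and $K^t$ independent cell variables.

Since $\mathsf P$ is bounded on $L^\infty$, changing one line variable changes $\|f_{[t]}\|^2$ by at most $CK^{1-t}$. Changing one cell variable changes it by at most $CK^{-t}$. McDiarmid's inequality gives

$$\mathbb P\big(\|f_{[t]}\|<\varepsilon_0\big)\le\exp(-c_1K^{t-1}). \tag{14}$$

**Step 5: Priors and conclusion.** Define the null and alternative priors by reweighting the respective constructions in proportion to $(\int\tilde p)^n$. This changes probabilities by a factor of at most $C^n$.

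Because $1\le n\le cK^{t-3/2}$, a small $c$ forces $K$ to be large and $n/K^{t-1}$ to be small. By (14), the alternative prior then gives mass at most $\gamma/2$ to tables outside $\mathcal P_{r+1}(\varepsilon_0)$.

The reweighting cancels the normalizing constant in the likelihood. Under either prior, the marginal density of the sample is proportional to $\mathbb E\prod_s\tilde p(X_s)$. By Step 3, the two marginal laws coincide conditionally on regularity.

By Lemma 3, each law gives regularity probability at least $1-\gamma/2$ when $c$ is small. Their total variation distance is therefore at most $\gamma/2$. The two prior-averaged errors of any test sum to at least $1-\gamma/2$, so its two worst-case errors sum to at least $1-\gamma$. ∎
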